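# Sample or Count: Tight Exponents for Sketching Homology between Random Genomic Fragments

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaled sketches compare genomic documents by keeping a small fraction of their $k$-mers. For identical $k$-mers, sampling is known to be essentially optimal. We ask whether an arbitrary encoding can do better once the shared material has mutated.

We consider two documents made of $n_A$ and $n_B$ independent random fragments of length $k$, and we write $N=\max(n_A,n_B)$. The documents may share $h\le\min(n_A,n_B)/2$ homologous pairs, drawn from an arbitrary mutation model. We prove that any sketches detecting these pairs satisfy one of two conditions. Either some sampling rule, keeping on average at most as many fragments as the sketches have bits, retains $\Omega(1/\log^2N)$ homologous pairs in expectation, or both sketches have $\Omega(n_An_B/(h^2\log^2N))$ bits.

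For DNA with a fixed substitution rate $0<r<3/4$, with $h\ge N^{\Omega(1)}$ and with $k$ between $\omega(\log N)$ and $N^{o(1)}$, we give matching constructions. The optimal number of bits per fragment is

$$\min\left(h^{-1/\tau},\ N/h^2\right)\cdot N^{o(1)},\qquad\text{where }\ \tau=\log_3\frac{3-r}{1-r}.$$

The first term is attained by a fractional hitting set whose covered fragments are stored verbatim. The second is attained by signed counts.

**Keywords and phrases** $k$-mer, sketching, fractional hitting set, containment, lower bound, hypercontractivity

## 1 Introduction

Large sequence collections are routinely compared through sketches, which are short summaries computed separately for each document. Mash [13] keeps a fixed number of hashed $k$-mers, and FracMinHash [9] keeps a fixed fraction of them. Rouzé, Martayan, Marchet and Limasset [15] introduced *fractional hitting sets*, which select a $k$-mer when it contains a chosen short word. Their tool SuperSampler stores the selected $k$-mers exactly, and saves space through their overlaps.

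This design has another consequence. A mutated copy of a selected $k$-mer is still selected if the short word survives. Since both copies are stored exactly, they can then be recognized as homologous. Fractional hitting sets can therefore detect material that has diverged, such as the genes that a reference genome shares with a distant relative in a metagenome.

We study whether any sketch can do this with less space. A general sketch need not store $k$-mers at all. It may mix the whole document into counters, filters or syndromes, or choose what to keep after reading all of its input.

Existing methods do not settle this question. Lower bounds for set intersection [14] rely on one-way communication, where one document is available in full. In that setting, recognizable mutations cost almost nothing, so these methods cannot measure their effect. Lower bounds from similarity search [1, 6] do measure it, but they assume that the algorithm works by hashing or filtering.

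In this work we answer the question for documents made of independent random fragments.

- **A lower bound for all sketches and all mutation models** (Theorem 6). Up to logarithmic factors, a sketch must be large enough for one of two simple strategies: sampling fragments, or correlating global counts. Below the size needed for counting, sampling with exact storage is nearly optimal, provided that homologous pairs can be recognized (Corollary 11).
- **The exact exponent for DNA substitutions** (Theorem 13). Both strategies are needed, and we locate the transition between them. On the sampling side, the optimal exponent is reached by the hitting set of words in which three quarters of the letters are A, whatever the substitution rate.

For example, take a genome of $n$ fragments, half of which have a homolog in a metagenome of $n^2$ fragments, and sketch both at the same rate. Without mutations, a constant number of fragments of the genome is enough. With substitutions, its sketch needs $n^{1-1/\tau+o(1)}$ bits, whatever the encoding.

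## 2 Preliminaries

We use the alphabet $\Sigma=\{A,C,G,T\}$. A *fragment* is a word of length $k$, and may be thought of as a read or as one of the disjoint $k$-mers of a genome. A *document* is a list of fragments. We compare documents $X=(X_1,\dots,X_{n_A})$ and $Y=(Y_1,\dots,Y_{n_B})$, and we set $N=\max(n_A,n_B)$. We write $z_+=\max(z,0)$.

### Mutation models and homologous pairs

▶ **Definition 1. (mutation model)** A mutation model is a probability distribution $\mu$ on $\Sigma^k\times\Sigma^k$. We denote its marginals by $P$ and $Q$. In the *substitution model* with rate $r\in(0,3/4)$, the first fragment is uniform. The second is obtained by replacing each letter, independently with probability $r$, by one of the three other letters chosen uniformly.

A general model may include indels, sequencing errors, offsets between reads and biased composition.

▶ **Definition 2. (documents with $h$ homologous pairs)** The distribution $\mathcal D_h$ is obtained by choosing a uniformly random matching of size $h$ between the positions of $X$ and those of $Y$. Each matched pair $(X_i,Y_j)$ is drawn from $\mu$, each other $X_i$ from $P$, and each other $Y_j$ from $Q$, all independently.

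Thus $h/n_A$ is a containment index that tolerates mutations. The distribution of either document alone does not depend on $h$.

### Sketches and fractional hitting sets

▶ **Definition 3. (sketching scheme)** A scheme of sizes $(s_A,s_B)$ maps $X$ to a sketch of $s_A$ bits and $Y$ to a sketch of $s_B$ bits. It then accepts or rejects from the two sketches. All three steps may use a shared random seed and unlimited computation. The scheme *detects $h$ pairs* if its acceptance probability under $\mathcal D_h$ exceeds that under $\mathcal D_0$ by at least $1/3$. Its *rate*, in bits per fragment, is $\max(s_A/n_A,\ s_B/n_B)$.

Following [15], a set $\mathcal F\subseteq\Sigma^m$ *covers* the fragments that contain one of its $m$-mers. When it covers a prescribed fraction of the fragments, it is called a fractional hitting set (FHS).

## 3 Limits of Sketching

In this section, we compare arbitrary sketches with sampling. We first measure how well two samples can be coordinated in the presence of mutations.

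▶ **Definition 4. (co-sampling profile)** A *sampler* is a function $g:\Sigma^k\to[0,1]$, giving the probability of keeping each fragment. The co-sampling profile of $\mu$ is

$$\Psi(f,f')=\max\left\{\mathbb E_{(x,y)\sim\mu}\,[g(x)g'(y)]\ :\ g,g'\text{ samplers},\ \mathbb E_P\,g\le f,\ \mathbb E_Q\,g'\le f'\right\}.$$

An FHS defines a sampler, namely the indicator of the covered fragments.

▶ **Property 5.** *The profile is non-decreasing in each argument, and $\Psi(tf,tf')\le t^2\,\Psi(f,f')$ for $t\ge1$.*

**Proof.** Monotonicity is immediate. For the inequality, divide both samplers by $t$. ◀

### A lower bound for every sketch

Our main result is proven in Appendix B.

▶ **Theorem 6. (sample or count)** *There is an absolute constant $c>0$ with the following property. Let $\mu$ be any mutation model and let $1\le h\le\min(n_A,n_B)/2$. If a scheme of sizes $(s_A,s_B)$ detects $h$ pairs, then*

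$$h\cdot\Psi\!\left(\frac{s_A}{n_A},\frac{s_B}{n_B}\right)\ \ge\ \frac{c}{\ln^2N}\tag{1}$$

*or*

$$\min(s_A,s_B)\ \ge\ \frac{c}{\ln^2N}\cdot\frac{n_An_B}{h^2}.\tag{2}$$

The left side of (1) is the expected number of homologous pairs retained by the best samplers keeping $s_A$ and $s_B$ fragments on average. Condition (2) reflects the fact that a sum over $X$ and a sum over $Y$ have correlation at most $h/\sqrt{n_An_B}$.

The proof adds the homologous pairs one at a time. It splits what a sketch reveals about a random fragment into a bounded part and a peaked part. The interaction of the two peaked parts is controlled by $\Psi$, and bounded parts are controlled by a variance inequality. The difficult term pairs the peaked part of one sketch with the bounded part of the other. The first sketch could choose its fragments so that their effects on the second all add up. We show that a random document offers no such choice.

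### Co-sampling under substitutions

For the substitution model, let

$$\tau=\log_3\frac{3-r}{1-r}\in(1,2).$$

▶ **Definition 7. (supermajority set)** We denote by $\mathcal F_m$ the set of $m$-mers with at least $3m/4$ letters equal to A.

▶ **Theorem 8.** *Consider the substitution model with rate $r\in(0,3/4)$.*

1. *For every $k$, we have $\Psi(f,f')\le(ff')^{\tau/2}$.*
2. *For $m\le k$, the set $\mathcal F_m$ covers a fraction at most $k\,3^{-m/2}$ of the fragments. It covers both members of a homologous pair with probability at least $3^{-\tau m/2-C\sqrt m}$, where $C$ depends only on $r$.*

This statement adapts known results, and we derive it in Appendix C. The first part follows from the sharp hypercontractive inequality of Oleszkiewicz and Wolff [12, 18]. The second uses the supermajority filters of Ahle and Knudsen [1]. On its own, Theorem 8 only compares samplers with one another. Theorem 6 extends the comparison to all sketches.

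## 4 Matching Sketches

### 4.1 Related work

#### Identical elements

MinHash [5] and its scaled variants [9] coordinate two samples through a shared hash function. Pagh, Stöckel and Woodruff [14] proved that min-wise hashing is essentially optimal for estimating intersections. This is the closest earlier optimality result for arbitrary sketches. When homologous fragments are identical, $\Psi(f,f')=\min(f,f',1)$, and Theorem 6 returns the familiar requirement of about $n_A/h$ and $n_B/h$ bits.

#### Similar elements

Coordinated selection of noisy copies is studied in bucketing codes [6], common randomness extraction [4] and set similarity search [1]. These works optimize a rule applied to each element separately. A sketch may instead process all of its elements jointly.

#### Distributed testing

Testing independence from compressed data goes back to Ahlswede and Csiszár [2] and Han [8]. Hadar, Liu, Polyanskiy and Shayevitz [7] showed that the communication needed to detect a small binary or Gaussian correlation is of the order of its inverse square, which is the form of (2). In these works the pairing between the two samples is known. Here it is hidden, and this is why $\Psi$ appears.

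### 4.2 Sampling sketch construction

▶ **Definition 9. (recognizable model)** A model is recognizable at size $N$ if there is a set $R$ of pairs of fragments with $\mu(R)\ge1-\frac1{20N}$ and $(P\times Q)(R)\le\frac1{20N^2}$.

The sampling sketch stores the sampled fragments verbatim. The comparison accepts if it finds a stored pair in $R$.

▶ **Theorem 10.** *Let $\mu$ be recognizable at size $N$, and let $h\le\min(n_A,n_B)$. Let $g,g'$ be samplers with $\mathbb E_Pg\le f_A$, $\mathbb E_Qg'\le f_B$ and $h\,\mathbb E_\mu[g(x)g'(y)]\ge3$. Then a sampling sketch storing at most $20f_An_A$ and $20f_Bn_B$ fragments detects $h$ pairs. Its sizes are at most $41kf_An_A$ and $41kf_Bn_B$ bits.*

**Proof.** Each side keeps its fragments independently according to its sampler, and stores nothing if its limit is exceeded. By Markov's inequality, each limit is exceeded with probability at most $1/20$.

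Under $\mathcal D_h$, no homologous pair is kept with probability at most $e^{-3}$. Some homologous pair lies outside $R$ with probability at most $1/20$. The scheme thus accepts with probability at least $0.8$. Under $\mathcal D_0$, it accepts with probability at most $1/20$ by a union bound.

Finally, a list of at most $M$ fragments fits in $2kM+1$ bits, and the hypothesis implies $f_An_A,\,f_Bn_B\ge3$. ◀

Taking $f_A=s_A/n_A$ and $f_B=s_B/n_B$, Theorems 6 and 10 give the following.

▶ **Corollary 11.** *Let $\mu$ be recognizable at size $N$. Suppose that a scheme of sizes $(s_A,s_B)$ detects $h\le\min(n_A,n_B)/2$ pairs and violates (2). Then a sampling sketch with at most $20s_A$ and $20s_B$ fragments detects $h'$ pairs whenever $(3/c)\,h\ln^2N\le h'\le\min(n_A,n_B)$.*

In this range, replacing any sketch by a sample costs a factor $O(k)$ in space and a factor $O(\log^2N)$ in sensitivity.

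### 4.3 Counting sketch construction

Let $\zeta(A)=\zeta(G)=1$ and $\zeta(C)=\zeta(T)=-1$. For a set $S$ of positions, let $\chi_S(x)=\prod_{i\in S}\zeta(x_i)$. The counting sketch stores the sum of $\chi_S$ over the document for several sets $S$. Two sketches are compared by their inner product, as in [3]. The following result is proven in Appendix D.

▶ **Theorem 12.** *Fix $r\in(0,3/4)$ and $\beta>0$. Let $N\to\infty$ with $k/\ln N\to\infty$ and $N^\beta\le h\le\min(n_A,n_B)$. In the substitution model, counting sketches of $(n_An_B/h^2)\,N^{o(1)}$ bits detect $h$ pairs.*

## 5 Results

### 5.1 The optimal rate

We can now determine the optimal rate for substitutions. The proof is in Appendix E.

▶ **Theorem 13. (optimal rate)** *Fix $r\in(0,3/4)$ and $\beta>0$. Let $N\to\infty$ with $k/\ln N\to\infty$, $k=N^{o(1)}$ and $N^\beta\le h\le\min(n_A,n_B)/2$. In the substitution model, the smallest rate of a scheme that detects $h$ pairs is*

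$$\min\left(h^{-1/\tau},\ \frac N{h^2}\right)\cdot N^{o(1)}.$$

*The first term is attained by storing the fragments covered by a set $\mathcal F_m$, and the second by the counting sketch.*

For two documents of $N$ fragments with $h=N^\beta$ and $\beta<1$, the optimal size is therefore

$$N^{\min(1-\beta/\tau,\ 2-2\beta)+o(1)}\ \text{ bits}.$$

Fractional hitting sets reach the optimal exponent up to $\beta^*=\tau/(2\tau-1)$, and counting takes over beyond this point.

If one document is available in full, Theorem 10 with $g'=1$ and constant $g$ shows that $N^{1-\beta+o(1)}$ bits suffice for the other. Sketching both documents thus costs an additional polynomial factor for every $r\in(0,3/4)$.

### 5.2 Comparison with small minimizers

The FHS of [15] includes each $m$-mer with probability $p$, according to a random hash, where $p\ge4^{-m}$. In a homologous pair, two given windows of length $m$, one in each fragment, are equal with probability at most $(1-r)^m$. Averaged over the hash, both fragments are thus covered with probability at most

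$$k^2\left(p(1-r)^m+p^2\right)\le2k^2p^{\tau_0},\qquad\text{where }\ \tau_0=1+\log_4\frac1{1-r}.$$

This probability is also at least $p(1-r)^m$. The exponent $\tau_0$ is therefore reached when the minimizers are as short as possible, that is, when $p=4^{-m}$.

We always have $\tau<\tau_0$. Indeed, put $x=1/(1-r)\in(1,4)$. Then $3^\tau=1+2x$ is affine, $3^{\tau_0}=3x^{\log_43}$ is strictly concave, and the two agree at $x=1$ and $x=4$. The gap is nevertheless small, as Table 1 shows.

| $r$ | optimal $\tau$ | small minimizers $\tau_0$ | transition $\beta^*$ |
|---|---|---|---|
| 0.05 | 1.031 | 1.037 | 0.970 |
| 0.10 | 1.065 | 1.076 | 0.942 |
| 0.20 | 1.140 | 1.161 | 0.890 |
| 0.30 | 1.229 | 1.257 | 0.843 |

■ **Table 1** Co-sampling exponents (lower is better) and the transition between sampling and counting.

## 6 Conclusion

We showed that, for independent random fragments, sampling and counting set the limits of sketch-based homology detection. For substitutions, this gives the optimal exponent in closed form. When homology is sparse, a fractional hitting set with exact storage attains it, and short minimizers come close.

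These results are asymptotic, and the $N^{o(1)}$ factors may outweigh the gap between $\tau$ and $\tau_0$ at practical sizes. The model also excludes repeats, overlapping reads within a document, and homology that runs across many consecutive fragments. A method designed for such inputs may exploit their structure.

Two questions remain. Theorem 6 covers indels, but we do not know their co-sampling profile. We also treated detection only, and the optimal cost of estimating $h$ to a small relative error is not determined here.

## A Useful lemmas

Functions of a fragment are restricted to the support of $P$ or of $Q$. Their inner products and norms are those of $L^2(P)$ or $L^2(Q)$.

Let $X_1,\dots,X_n$ be independent with law $P$, and let $a=a(X)$ be a deterministic sketch of $s$ bits. Let $I$ be an independent uniform index. For each value $a$ of positive probability, define

$$u_a(x)=\frac{\mathbb P(X_I=x\mid a)}{P(x)},\qquad v_a=\min(u_a,2)-1,\qquad w_a=(u_a-2)_+.$$

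Then $u_a-1=v_a+w_a$, with $|v_a|\le1$ and $0\le w_a\le u_a$. We call $v_a$ the bounded part and $w_a$ the peaked part. Note that $\mathbb E_Pu_a=1$ for each $a$, and that $\mathbb E_au_a(x)=1$ for each $x$.

▶ **Lemma 14.**

1. *The functions $\mathbb E_a[w_a]$ and $\mathbb E_a[v_a^2]$ are samplers with mean at most $3s/n$.*
2. *Every function $g$ satisfies $\mathbb E_a\langle u_a-1,g\rangle^2\le\|g\|^2/n$.*

**Proof.** Both functions in the first part take values in $[0,1]$, by the remarks above.

Let $\Phi(u)=u\ln u-u+1$. On $(0,2]$ we have $\Phi''\ge1/2$, so $\Phi(u)\ge(u-1)^2/4$ on $[0,2]$. For $u\ge2$, convexity gives $\Phi(u)\ge\Phi(2)+(u-2)\ln2\ge(u-1)/4$. Hence $v_a^2+w_a\le4\Phi(u_a)$. With mutual information in nats, the independence of the $X_i$ gives

$$\mathbb E_a\mathbb E_P\,\Phi(u_a)=\mathrm I(X_I;a)\le\frac1n\sum_i\mathrm I(X_i;a)\le\frac{\mathrm I(X;a)}n\le\frac{s\ln2}n.$$

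The first part follows, since $4\ln2<3$.

For the second part, $\langle u_a-1,g\rangle$ is the conditional expectation of $\frac1n\sum_ig(X_i)-\mathbb E_Pg$ given $a$. This variable has second moment at most $\|g\|^2/n$. ◀

The next lemma limits what can be gained by choosing a test function after seeing the document. It is a one-sided relative of Rudelson's inequality [16], and is close to the bounds of [17] for smooth losses. Our proof combines the classical perceptron argument with sample compression [10]. Set

$$\Lambda(n)=1+4\left(e+\ln(n+1)\right)\ln n.$$

▶ **Lemma 15.** *Let $\mathcal K$ be a closed convex subset of the unit ball of a Euclidean space, with $0\in\mathcal K$. For $\varepsilon\in\mathcal K$, let $z_\varepsilon(x)=\varepsilon\cdot\xi(x)-\theta(x)$, where $|\xi(x)|\le1$ and $\theta(x)\ge0$. Assume that $\mathbb E_P\,(z_\varepsilon)_+^2\le1/n$ for every $\varepsilon\in\mathcal K$. Then*

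$$\mathbb E\,\sup_{\varepsilon\in\mathcal K}\ \sum_{i=1}^n z_\varepsilon(X_i)_+^2\ \le\ \Lambda(n).$$

**Proof.** Fix $t>0$ and let $d=\lfloor1/t^2\rfloor$. We first bound

$$M_t=\sup_{\varepsilon\in\mathcal K}\#\{i:z_\varepsilon(X_i)\ge2t\}.$$

To each finite sequence $\pi$ of indices we attach a point $\varepsilon_\pi\in\mathcal K$. The empty sequence gives $0$. Appending $i$ to $\pi$ gives the projection of $\varepsilon_\pi+t\,\xi(X_i)$ onto $\mathcal K$. Let $B_\pi$ be the number of indices $i$ that do not occur in $\pi$ and satisfy $z_{\varepsilon_\pi}(X_i)\ge t$.

Take any $\varepsilon\in\mathcal K$ and let $J=\{i:z_\varepsilon(X_i)\ge2t\}$. Start from the empty sequence. As long as some $i\in J$ has $z_{\varepsilon_\pi}(X_i)<t$, append it. Such an index satisfies $(\varepsilon-\varepsilon_\pi)\cdot\xi(X_i)>t$. Projection onto $\mathcal K$ does not increase the distance to $\varepsilon$, so each step lowers $|\varepsilon-\varepsilon_\pi|^2$ by more than $2t^2-t^2=t^2$. This quantity starts at $1$ or less, so there are at most $d$ steps. At the end, every $i\in J$ has $z_{\varepsilon_\pi}(X_i)\ge t$. Therefore

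$$M_t\le d+\max_{|\pi|\le d}B_\pi.$$

Now fix $\pi$ and condition on the fragments that it indexes. This determines $\varepsilon_\pi$. Then $B_\pi$ is binomial, with mean at most $1/t^2$ by Markov's inequality. Hence $\mathbb E\,e^{B_\pi}\le e^{(e-1)/t^2}$. There are at most $(n+1)^d$ sequences of length at most $d$, so Jensen's inequality gives

$$\mathbb EM_t\le d+\ln\sum_{|\pi|\le d}\mathbb E\,e^{B_\pi}\le\frac{e+\ln(n+1)}{t^2}.$$

Finally, $z_\varepsilon\le1$, and every $z\le1$ satisfies $z_+^2\le\frac1n+\int_{1/\sqrt n}^12y\,\mathbf 1_{z\ge y}\,dy$. The expected supremum is thus at most

$$1+\int_{1/\sqrt n}^1 2y\ \mathbb EM_{y/2}\,dy\le\Lambda(n).\qquad◀$$

## B Proof of Theorem 6

We first bound the effect of a single homologous pair.

▶ **Lemma 16.** *Let $a$ and $b$ be deterministic sketches, of $s$ and $s'$ bits, of documents with $n$ and $n'$ fragments. Let $\psi=\Psi(3s/n,\,3s'/n')$. The total variation distance between the laws of $(a,b)$ under $\mathcal D_1$ and $\mathcal D_0$ is at most*

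$$\psi+\sqrt{\Lambda(n)\left(\frac\psi n+\frac{3s}{nn'}\right)}.$$

**Proof.** Define $u_a,v_a,w_a$ as in Appendix A, and define $u'_b,v'_b,w'_b$ in the same way for the second document. Expectations over $a$ and $b$ are taken under $\mathcal D_0$, where they are independent.

Let $Tg'(x)=\mathbb E_\mu[g'(y)\mid x]$. This operator preserves positivity, constants and means. It is a contraction from $L^2(Q)$ to $L^2(P)$, and $\langle g,Tg'\rangle=\mathbb E_\mu[g(x)g'(y)]$. Set

$$\bar w=\mathbb E_a[w_a],\qquad\bar w'=\mathbb E_b[w'_b],\qquad q=\mathbb E_b[(v'_b)^2].$$

By the first part of Lemma 14,

$$\langle\bar w,T\bar w'\rangle\le\psi,\qquad\langle\bar w,Tq\rangle\le\psi,\qquad\mathbb E_P\,\bar w\le3s/n.\tag{3}$$

Under $\mathcal D_1$, the homologous pair occupies independent uniform positions. Given its value $(x,y)$, the two sketches are independent. By Bayes' rule, their laws are $\mathbb P(a)u_a(x)$ and $\mathbb P(b)u'_b(y)$. The likelihood ratio of $(a,b)$ is therefore $L=\langle u_a,Tu'_b\rangle$, and the total variation distance is $\frac12\mathbb E|L-1|$. We have

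$$L-1=\langle u_a-1,T(u'_b-1)\rangle=\langle v_a,T(u'_b-1)\rangle+\langle w_a,Tw'_b\rangle+\langle w_a,Tv'_b\rangle.$$

*First term.* Apply the second part of Lemma 14 to $b$, with the function $T^*v_a$. This gives

$$\mathbb E\,|\langle v_a,T(u'_b-1)\rangle|\le\sqrt{\frac{\mathbb E_a\|v_a\|^2}{n'}}\le\sqrt{\frac{3s}{nn'}}.\tag{4}$$

*Second term.* It is non-negative, and its expectation is $\langle\bar w,T\bar w'\rangle\le\psi$.

*Third term.* Consider the Euclidean space of vectors indexed by the values of $b$, with inner product $\varepsilon\cdot\varepsilon'=\mathbb E_b[\varepsilon_b\varepsilon'_b]$. Let $\mathcal K$ be the set of vectors with all entries in $[-1,1]$. Define

$$\lambda=Tq+\frac n{n'},\qquad\xi(x)=\frac{\left(Tv'_b(x)\right)_b}{\sqrt{\lambda(x)}},\qquad\theta(x)=\frac{T\bar w'(x)}{\sqrt{\lambda(x)}},$$

and let $z_\varepsilon=\varepsilon\cdot\xi-\theta$. Clearly $\theta\ge0$. Since $(Tv'_b)^2\le T((v'_b)^2)$, we also have $|\xi(x)|\le1$.

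We check the remaining hypothesis of Lemma 15. For $\varepsilon\in\mathcal K$, let $G=\mathbb E_b[\varepsilon_b(u'_b-1)]$. By Lemma 14,

$$\|G\|^2=\mathbb E_b\left[\varepsilon_b\langle u'_b-1,G\rangle\right]\le\|G\|/\sqrt{n'},$$

so $\|G\|^2\le1/n'$. Since $v'_b=(u'_b-1)-w'_b$, we have pointwise

$$\sqrt\lambda\,z_\varepsilon=TG-T\,\mathbb E_b\left[(1+\varepsilon_b)w'_b\right]\le TG.$$

As $\lambda\ge n/n'$, it follows that $\mathbb E_P(z_\varepsilon)_+^2\le\frac{n'}n\|TG\|^2\le\frac1n$, as required.

For each $a$, let $\varepsilon(a)\in\mathcal K$ be the vector of the signs of $\langle w_a,Tv'_b\rangle$. Then

$$\mathbb E_b\,|\langle w_a,Tv'_b\rangle|=\langle w_a,T\bar w'\rangle+\langle w_a,\sqrt\lambda\,z_{\varepsilon(a)}\rangle.$$

We average over $a$, and use the Cauchy–Schwarz inequality and $w_a\le u_a$:

$$\mathbb E\,|\langle w_a,Tv'_b\rangle|\le\psi+\sqrt{\langle\bar w,\lambda\rangle}\ \sqrt{\mathbb E_a\langle u_a,(z_{\varepsilon(a)})_+^2\rangle}.$$

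By (3), $\langle\bar w,\lambda\rangle\le\psi+3s/n'$. By the definition of $u_a$ and Lemma 15,

$$\mathbb E_a\langle u_a,(z_{\varepsilon(a)})_+^2\rangle=\mathbb E\left[\frac1n\sum_iz_{\varepsilon(a(X))}(X_i)_+^2\right]\le\frac{\Lambda(n)}n.$$

Hence

$$\mathbb E\,|\langle w_a,Tv'_b\rangle|\le\psi+\sqrt{\Lambda(n)\left(\frac\psi n+\frac{3s}{nn'}\right)}.\tag{5}$$

Since $\Lambda(n)\ge1$, the bound (4) is at most the square root in (5). Adding the three terms and dividing by two proves the lemma. ◀

We now prove the theorem. The statement is unchanged when the documents are exchanged and $\mu$ is transposed, so assume $s_A\le s_B$. By averaging, we can fix the seed so that the laws of the pair of sketches under $\mathcal D_h$ and $\mathcal D_0$ are at total variation distance at least $1/3$. Write $\Psi=\Psi(s_A/n_A,\,s_B/n_B)$ and $\Lambda=\Lambda(N)$.

Let $0\le j<h$. A uniform matching of size $j+1$ is obtained from a uniform matching of size $j$ by adding a uniform pair of unmatched positions. Condition on the positions and values of the first $j$ pairs, which have the same law under $\mathcal D_j$ and $\mathcal D_{j+1}$.

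The remaining documents have $n=n_A-j\ge n_A/2$ and $n'=n_B-j\ge n_B/2$ fragments. They follow $\mathcal D_0$ in the first case and $\mathcal D_1$ in the second, and the sketches are deterministic functions of them. Lemma 16 thus applies, with $\psi\le36\Psi$ by Property 5. After averaging over the conditioning, the distance between the laws of the sketches under $\mathcal D_j$ and $\mathcal D_{j+1}$ is at most

$$36\Psi+\sqrt{\Lambda\left(\frac{72\Psi}{n_A}+\frac{12s_A}{n_An_B}\right)}.$$

Summing over $j$ and using $h\le n_A/2$, we obtain

$$\frac13\le36\,h\Psi+\sqrt{\Lambda\left(36\,h\Psi+12\,\frac{h^2s_A}{n_An_B}\right)}.$$

If both $h\Psi$ and $h^2s_A/(n_An_B)$ were below $10^{-3}/\Lambda$, the right side would be below $0.036+\sqrt{0.048}<1/3$. Since $\Lambda=O(\ln^2N)$ for $N\ge2$, the theorem follows. ◀

## C Proof of Theorem 8

Let $T_\rho$ be the noise operator on uniform $\Sigma^k$ that keeps each letter with probability $\rho$ and otherwise redraws it uniformly. We use the following sharp hypercontractive inequality [12, 18]. See also [11, Theorem 10.18], with least atom $1/4$, together with the usual tensorization.

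▶ **Theorem 17. (Oleszkiewicz, Wolff)** *Let $1<p<2$ and*

$$\rho=\frac{\sinh\left((1-1/p)\ln3\right)}{\sinh\left((1/p)\ln3\right)}.$$

*Then $\|T_{\sqrt\rho}\,g\|_2\le\|g\|_p$ for every $k$ and every $g:\Sigma^k\to\mathbb R$.*

*First part.* Take $p=2/\tau$. Since $3^\tau=(3-r)/(1-r)$, we get

$$\rho=\frac{3-3^{\tau-1}}{3^\tau-1}=1-\frac{4r}3.$$

So $T_\rho$ is the operator of the substitution model. A sampler satisfies $g^p\le g$. For samplers with means at most $f$ and $f'$, we therefore have

$$\mathbb E_\mu[g(x)g'(y)]=\langle T_{\sqrt\rho}\,g,T_{\sqrt\rho}\,g'\rangle\le\|g\|_p\|g'\|_p\le(ff')^{\tau/2}.$$

*Second part.* By the Chernoff bound, a uniform $m$-mer lies in $\mathcal F_m$ with probability at most $\exp\left(-m\left(\frac34\ln3-\frac14\ln3\right)\right)=3^{-m/2}$. A union bound over the windows gives the bound on coverage.

Now consider the first $m$ positions of a homologous pair. At each position, the letter A appears in both fragments, only in the first, only in the second, or in neither. These cases have probabilities

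$$\frac{1-r}4,\qquad\frac r4,\qquad\frac r4,\qquad\frac{3-r}4.$$

Let $\nu$ be the product law on the $m$ cases obtained by exchanging the first and last probabilities. Let $U$ and $V$ count the letters A in the two prefixes. The number of "both" positions minus the number of "neither" positions is $U+V-m$. The likelihood ratio of the true law with respect to $\nu$ is thus $3^{-\tau(U+V-m)}$.

Under $\nu$, the counts $U$ and $V$ have mean $3m/4$ and a non-degenerate covariance matrix. By the central limit theorem, for large $m$ they both lie in $[3m/4,\ 3m/4+\sqrt m]$ with probability at least some $c_r>0$. Hence both prefixes lie in $\mathcal F_m$ with probability at least $c_r\,3^{-\tau(m/2+2\sqrt m)}$. This probability is positive for every $m$, so a suitable $C$ covers the small values of $m$ as well. ◀

## D Proof of Theorem 12

Let $\rho=1-4r/3$, and let $d$ be the least integer with $\binom kd\ge N^3$. Since $\binom kd\ge(k/d)^d$ and $k/\ln N\to\infty$, this integer exists for large $N$ and is $o(\ln N)$. Thus $\rho^d=N^{-o(1)}$. Set

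$$t=\left\lceil\frac{320\,n_An_B}{h^2\rho^{2d}}\right\rceil,$$

which is at most $N^3$ for large $N$. Choose $t$ distinct sets $S$ of $d$ positions. Each sketch consists of $t$ integers in $[-N,N]$, so it has the announced size.

The inner product of the two sketches is

$$Z=\sum_{i,j}K(X_i,Y_j),\qquad\text{where }\ K(x,y)=\sum_S\chi_S(x)\chi_S(y).$$

The scheme accepts if $Z\ge ht\rho^d/2$.

Condition on the matching and write $Z=Z_1+Z_0$, where $Z_1$ is the sum over the matched pairs. For a homologous pair, $\mathbb E[\chi_S(x)\chi_S(y)]=\rho^d$. Under $\mathcal D_h$, the sum $Z_1$ thus has mean $ht\rho^d$ and variance at most $ht^2$. Under $\mathcal D_0$, it is zero.

To bound $Z_0$, group the fragments into independent units, each being a matched pair or an unmatched fragment. The functions $\chi_S$ are orthonormal with mean zero. Each term of $Z_0$ therefore involves two distinct units, has second moment $t$, and has conditional mean zero given either unit. Two terms are orthogonal unless they involve the same two units, and any two units carry at most two terms. Hence $\mathbb EZ_0^2\le2n_An_Bt$.

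By Chebyshev's inequality, the error probability under either distribution is at most

$$\frac{16}{h\rho^{2d}}+\frac{32\,n_An_B}{h^2t\rho^{2d}}\le o(1)+\frac1{10}.\qquad◀$$

## E Proof of Theorem 13

*Lower bound.* Consider a scheme of rate $f$ that detects $h$ pairs, and apply Theorem 6. If (1) holds, Theorem 8 gives $hf^\tau\ge c/\ln^2N$. If (2) holds, then $\min(s_A,s_B)\le f\min(n_A,n_B)$ gives $f\ge cN/(h^2\ln^2N)$. In both cases, $f\ge\min(h^{-1/\tau},N/h^2)\,N^{-o(1)}$.

*Upper bound by counting.* Theorem 12 gives a scheme of rate

$$\frac{n_An_B}{h^2\min(n_A,n_B)}\,N^{o(1)}=\frac N{h^2}\,N^{o(1)}.$$

*Upper bound by sampling.* Let $R$ be the set of pairs that agree on at least $k\left(\frac14+1-r\right)/2$ positions. By Hoeffding's inequality, both $1-\mu(R)$ and $(P\times Q)(R)$ are at most $\exp\left(-k(3/4-r)^2/2\right)$. The model is thus recognizable for large $N$.

With $C$ as in Theorem 8, let $m$ be the largest integer such that $h\,3^{-\tau m/2-C\sqrt m}\ge3$. Then $m=\frac2\tau\log_3h-O(\sqrt{\log h})$, and $m\le k$ for large $N$. By Theorems 8 and 10, storing the fragments covered by $\mathcal F_m$ detects $h$ pairs at rate at most

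$$41k^2\,3^{-m/2}=h^{-1/\tau}N^{o(1)}.\qquad◀$$
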